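# Detecting Outdated Caches From Few Requests: A Hypothesis-Testing Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random caching at the small-cell base stations (sBSs) of a Poisson network is studied when the popularity profile changes with time. We ask how many requests must be observed to notice that the caching policy in use is outdated. An alarm is required when its offloading loss exceeds the optimum by $\epsilon$, and silence is required when it is still optimal. For caches of size $M$ and a large library, the answer is a staircase. Every policy has explicit breakpoints $\epsilon_1>\epsilon_2>\cdots$, and $\Theta(M^{1-1/k})$ requests are necessary and sufficient when $\epsilon$ lies between $\epsilon_k$ and $\epsilon_{k-1}$. The breakpoints are given by Chebyshev polynomials. For Zipf-optimal policies they decay as $k^{-4}$, so the exponent is $1-\Theta(\epsilon^{1/4})$. In contrast, estimating the excess loss takes $\Theta(M/\log M)$ requests, and learning a new policy takes $\Omega(M)$. A cache update algorithm is derived whose guarantee needs neither stationarity nor mixing.

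## I. Introduction

Storing popular files at sBSs relieves the backhaul of a cellular network during busy periods [3]. When the sBSs form a Poisson point process (PPP), each cache can be filled at random from a common distribution, and the best distribution is obtained from the popularity profile by water-filling [2], [4]. Popularity changes, however, and refilling the caches consumes the backhaul capacity that they were meant to save. The network must therefore decide when a refill is worthwhile.

Earlier work concentrates on what to store. The time needed to learn a stationary profile over $N$ files is bounded in [2], and regret bounds for arbitrary requests are given in [5]. Bharath, Nagananda, Gündüz and Poor [1] treat non-stationary, dependent requests and obtain a waiting time of order $N^2$. They also propose to refresh the caches only when an estimated discrepancy between past and present popularity crosses a threshold. The estimator is left unspecified, and the analysis is deferred.

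That proposal raises the question studied here: *how many requests does the trigger need?* Standard tools do not settle it. An identity test detects a change of profile from $O(\sqrt N)$ requests [6], [7], but it also fires on changes that leave the caches optimal, such as a reshuffling of unpopular files. Estimating the distance between two profiles takes order $N/\log N$ requests [8], [9]. The best bound that we can extract from published results is $O(M/\log M)$, through the histogram estimator of [10].

We determine the optimal number of requests, up to a constant factor, for each policy and each fixed accuracy away from a discrete set of breakpoints. Our findings are as follows: (1) the number is $\Theta(M^{1-1/k})$, where $k$ is a step function of $\epsilon$ whose jumps are given by an explicit formula; (2) the upper bound does not depend on the library size, and it tolerates small errors in the profile for which the policy was designed; (3) the $k$th breakpoint is at most $2/(k-1)^4$ for every policy, and is of order $k^{-4}$ for Zipf-optimal policies; and (4) the polynomial saving disappears if silence is required whenever the excess loss is below a fixed positive level, in which case the answer is $\Theta(M/\log M)$.

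The closest result in spirit is that of Kong and Valiant [11]. They estimate the loss of the best linear predictor in dimension $d$ from $d^{1-\Theta(\sqrt\epsilon)}$ samples. Their bounds match up to a constant factor in the accuracy, whereas ours identify the exponent at a given accuracy and for a given policy. We borrow several techniques:

- unbiased $k$-fold collision statistics, as used for Rényi entropy in [12];
- the corrected $\chi^2$ statistic of [7];
- the growth of Chebyshev polynomials outside an interval [13], [14];
- lower bounds from moment-matched priors [9], [13], [15], [16].

The new step is to combine these with the Lagrangian dual of the caching problem, so that the upper and lower bounds meet exactly.

Sections II and III give the model and the problem. Section IV states the main results. Section V treats Zipf-optimal policies and tolerant detection. Section VI gives the update algorithm and numerical values, and Section VII concludes.

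## II. System Model

We use the model of [1]. The sBSs form a PPP of density $\lambda_s$, and a user can reach those within distance $\gamma$. Their mean number is $\mu\triangleq\lambda_s\pi\gamma^2$. The library has $N$ files. Under the policy $\Pi=(\pi_1,\dots,\pi_N)$, each sBS fills its cache with $M\ge2$ independent draws from $\Pi$.

Put $u_i\triangleq M\pi_i$, so that $\sum_iu_i=M$. By Poisson thinning, the *offloading loss* under the profile $\mathcal P=(p_1,\dots,p_N)$ is

$$
\mathcal T(\Pi,\mathcal P)=\sum_ip_i\,g(u_i),\qquad g(u)\triangleq\exp\{-\mu[1-(1-u/M)^M]\}. \tag{1}
$$

This is the loss of [1] with the transmission time of a file normalized to one. (The user density is printed in the exponent there; only the value of $\mu$ matters below.)

The function $g$ is decreasing, convex and $\mu$-Lipschitz on $[0,M]$, with $g(0)=1$ and $g(M)=e^{-\mu}$. Define

$$
h(u)\triangleq-\frac{\mu}{g'(u)}=\frac1{(1-u/M)^{M-1}g(u)} .
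$$

This function increases from $h(0)=1$ and satisfies

$$
h(u)\ge\frac1{g(u)},\qquad h(u)\ge e^{u/2}\ge u,\qquad (\ln h)'(u)\le2+\mu\ \text{ for }u\le M/2. \tag{2}
$$

Throughout, we exclude the degenerate policies that store a single file. We write

$$
S\triangleq\{i:u_i>0\},\qquad h_i\triangleq h(u_i),\qquad H\triangleq\sum_{i\in S}h_i\ \ge\ \max\{M,|S|\}.
$$

By the Karush–Kuhn–Tucker conditions, $\Pi$ is optimal for a profile $\mathcal Q$ if and only if there is a *water level* $\theta>0$ with

$$
q_i=\theta h_i\quad(i\in S),\qquad q_i\le\theta\quad(i\notin S). \tag{3}
$$

Necessarily $\theta\le1/H\le1/M$.

### A. User Request Model

The users form a PPP of density $\lambda_u$, and the macro base station (BS) covers a disc of radius $R$. The request processes of different users are independent and identically distributed (i.i.d.), and are independent of the locations. Each process may be non-stationary and arbitrarily dependent across time.

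In a given slot, a user reports one request to the BS with probability $\rho$ and none otherwise. A report names file $i$ with probability $p_i$, where $\mathcal P$ is the profile of that slot. The numbers of reports for the different files are then independent, with

$$
X_i\sim\mathrm{Poiss}(np_i),\qquad n\triangleq\rho\lambda_u\pi R^2. \tag{4}
$$

We call $n$ the number of requests. A bound on $n$ is thus a bound on the density of reporting users needed to decide within one slot.

## III. Problem Statement

The *offloading loss gap* of the policy in use is

$$
G(\Pi,\mathcal P)\triangleq\mathcal T(\Pi,\mathcal P)-\min_{\Pi'}\mathcal T(\Pi',\mathcal P).
$$

A refresh is needed when the gap is large, and is wasted when $\Pi$ is still optimal. Since $\Pi$ is usually computed from an estimate, we allow some slack.

**Definition 1.** The policy $\Pi$ is *$\kappa$-fresh* for $\mathcal P$ if it is optimal for some profile $\mathcal Q$ with $|p_i-q_i|\le\kappa(q_i+1/M)$ for all $i$.

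Thus $0$-fresh means optimal. A policy optimized for the empirical profile of $O(\kappa^{-2}M\log(M/\kappa))$ independent requests is $\kappa$-fresh with high probability, whatever $N$ is. To see this, pack the files with $p_i<\kappa/(4M)$ into $O(M/\kappa)$ groups of mass at most $\kappa/(2M)$. Then apply Bernstein's inequality to each group and to each remaining file.

**Definition 2.** A *detector* is a possibly randomized function of the counts (4) that either raises an alarm or stays silent. Let $n_\kappa(\Pi,\epsilon)$ be the infimum of the $n$ for which some detector

- stays silent with probability at least $3/4$ whenever $\Pi$ is $\kappa$-fresh for $\mathcal P$, and
- raises an alarm with probability at least $3/4$ whenever $G(\Pi,\mathcal P)\ge\epsilon$.

Clearly $n_0\le n_\kappa$. Since counts can be thinned, a detector for one value of $n$ yields a detector for every larger value.

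## IV. Main Results

Let $T_m$ be the Chebyshev polynomial, so that $T_m(\cosh\phi)=\cosh m\phi$. For $x,\nu\ge1$ and $s\ge0$, this formula gives

$$
\begin{gathered}
T_{m+1}(x)\ge xT_m(x),\qquad T_m(x)\ge1+m^2(x-1),\\
T_m(\nu x)\le\nu^{m^2}T_m(x),\qquad T_m(\sqrt{1+s})\le\cosh(m\sqrt s).
\end{gathered}\tag{5}
$$

The function $T_m(\sqrt r)^2$ is a polynomial of degree $m$ in $r$, and it takes values in $[0,1]$ for $r\in[0,1]$.

Suppose that cache space can be traded at price $\mu\tau$. A file with popularity $r$ and allocation $u$ can then make a profit of

$$
D_u(r,\tau)\triangleq\max_{0\le v\le M}\big\{r[g(u)-g(v)]+\mu\tau(u-v)\big\}.
$$

**Definition 3 (Breakpoints).** For $\tau\ge1$ and $k\ge1$, let

$$
E(\tau)\triangleq\frac1H\sum_{i\in S}D_{u_i}(h_i,\tau),\qquad
A_k(\tau)\triangleq\sup_{r\ge1}\frac{D_0(r,\tau)}{r\,T_{k-1}(\sqrt r)^2},
$$

$$
\epsilon_k=\epsilon_k(\Pi)\triangleq\min_{\tau\ge1}\max\{E(\tau),A_k(\tau)\}.
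$$

Informally, $E$ is the profit per unit of request mass that the cached files make by selling space. The quantity $A_k$ is the largest profit per unit of mass that the uncached files can make by buying space, while their collision statistics up to order $k$ remain consistent with (3).

**Lemma 1.**

(a) $E$ is continuous, convex, nondecreasing and unbounded, and $0\le E(\tau)\le\mu(\tau-1)M/H$.

(b) $D_0(r,\tau)=0$ for $r\le\tau$, and $0<D_0(r,\tau)\le r$ for $r>\tau$. The function $A_k$ is positive, continuous and nonincreasing. For $k\ge2$, its supremum is attained and $A_k(\tau)\le1/\tau$.

(c) $\epsilon_k\ge\min\{E(\tau),A_k(\tau)\}$ for all $\tau\ge1$. For $k\ge2$, there is $\tau_k>1$ with $E(\tau_k)=A_k(\tau_k)=\epsilon_k$.

*Proof.* The function $D_u$ is a maximum of linear functions of $(r,\tau)$. It is nonnegative and is $\mu M$-Lipschitz in $\tau$. Convexity of $g$ gives

$$
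h(u)[g(u)-g(v)]\le\mu(v-u). \tag{6}
$$

This yields the upper bound in (a). In particular $E(1)=0$, so the nonnegative convex function $E$ is nondecreasing. Taking $v=0$ shows that it is unbounded. Part (b) follows from (6) at $u=0$, from $g'(0)=-\mu$, and from $T_{k-1}(\sqrt r)^2\ge r$ for $k\ge2$ and $r\ge1$. Part (c) follows from monotonicity and the intermediate value theorem. ∎

In the next two theorems, $\eta\in(0,1)$ is a fixed margin. The positive constants $c$, $C$ and $\kappa$ depend only on $k$, $\eta$ and $\mu$.

**Theorem 1.** Let $k\ge2$. For all $M$, $N$ and $\Pi$, and all $\epsilon\ge\epsilon_k(\Pi)+\eta$,

$$
n_\kappa(\Pi,\epsilon)\le C\,M^{1-1/k}.
$$

*Proof.* See Appendix A.

**Theorem 2.** Let $k\ge1$, $M\ge C$ and $N-|S|\ge CH$. For all $0<\epsilon\le\epsilon_k(\Pi)-\eta$,

$$
n_0(\Pi,\epsilon)\ge c\,M^{1-1/(k+1)}.
$$

*Proof.* See Appendix B.

Theorem 1 at $k$ and Theorem 2 at $k-1$ together give the main result.

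**Corollary 1 (Staircase).** Let $k\ge2$, $M\ge C$ and $N-|S|\ge CH$. If $\epsilon_k(\Pi)+\eta\le\epsilon\le\epsilon_{k-1}(\Pi)-\eta$, then

$$
c\,M^{1-1/k}\ \le\ n_0(\Pi,\epsilon)\ \le\ n_\kappa(\Pi,\epsilon)\ \le\ C\,M^{1-1/k}.
$$

The next theorem locates the breakpoints and shows that they are distinct.

**Theorem 3.** For every policy, $\epsilon_1=1-e^{-\mu}$. For $k\ge2$,

$$
\epsilon_k\le\sup_{r\ge1}\frac{r-1-\ln r}{r\,T_{k-1}(\sqrt r)^2}\le\frac2{(k-1)^4}. \tag{7}
$$

For $k\ge1$,

$$
\epsilon_k\ge(1+\epsilon_{k+1}/\mu)^{1/k^2}\,\epsilon_{k+1}. \tag{8}
$$

*Proof.* See Appendix C.

**Remarks:**

(1) No gap exceeds $1-e^{-\mu}$, and $\epsilon_k\to0$. The staircase therefore covers the whole range of $\epsilon$, apart from the breakpoints themselves.

(2) For $k\ge2$, the hypothesis of Theorem 2 forces $H\le\mu M/\eta^2$. A library of $O(M)$ files is then already as hard as any larger one.

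(3) Repairing a cache is harder than detecting that it is outdated, by a standard argument. Let $\mathcal P$ be uniform on a random set of $s=\lfloor M/\Lambda\rfloor$ files, and let $n\le\xi s$. The observed files have expected mass at most $\xi$, and each other file has posterior mean popularity at most $1/(N-s)$. Any learned policy therefore has expected loss at least $1-\xi-\mu M/(N-s)$, while the optimum is at most $g(\Lambda)$. So in a large library, any fixed expected gap below $1-e^{-\mu}$ requires $\Omega(M)$ requests.

## V. Regular Policies and Tolerant Detection

### A. Regular policies

Call $\Pi$ *$K$-regular* if $H\le KM$, where $K\ge1$.

The optimal policy for a Zipf profile $p_i\propto i^{-z}$, with $0<z<1$, is regular with $K=K(z,\mu)$ whenever it leaves some file uncached. Indeed, $S=\{1,\dots,s\}$ and $p_{s+1}\le\theta<p_s$. Hence $h_i\le((s+1)/i)^z$, which gives $H\le2s/(1-z)$. For $i\le s/2$ we have $h_i\ge2^z$, so $u_i\ge z\ln2/(2+\mu)$ by (2). Since $\sum_iu_i=M$, it follows that $s=O(M)$.

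**Theorem 4.** If $\Pi$ is $K$-regular and $M\ge32K$, then for all $k\ge1$,

$$
\epsilon_k\ge\frac{\mu}{256K^3(2+\mu)}\,k^{-4}.
$$

*Proof.* Put $\delta=k^{-2}$, $\tau=1+\delta$ and $B=2+\mu$. By Lemma 1(c), it suffices to bound both $E(\tau)$ and $A_k(\tau)$ from below.

The files with $u_i<h_i/(2K)$ use at most $M/2$ of the total allocation. Every other file in $S$ has $1/(2K)\le u_i\le16K$, because $h(u)\ge\max\{1,u^2/8\}$. There are thus at least $M/(32K)$ such files. For each of them take $v=u_i-\delta/(4KB)$. By (2), $h_i/h(x)\le e^{\delta/4}\le1+\delta/2$ on $[v,u_i]$, so

$$
D_{u_i}(h_i,\tau)\ge\mu\int_v^{u_i}\Big(\tau-\frac{h_i}{h(x)}\Big)dx\ge\frac{\mu\delta^2}{8KB}.
$$

Hence $E(\tau)\ge\mu\delta^2/(256K^3B)$.

Next take $r=1+2\delta$. For $x\le\delta/(8B)$, (2) gives $r/h(x)-\tau\ge\delta/2$, so $D_0(r,\tau)\ge\mu\delta^2/(16B)$. By (5), $rT_{k-1}(\sqrt r)^2\le3\cosh^2\sqrt2<15$. Hence $A_k(\tau)\ge\mu\delta^2/(240B)$. ∎

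By Theorem 4 and (8), each step of the staircase of a regular policy has a width bounded away from zero as $M\to\infty$. Together with (7), we obtain for every fixed small $\epsilon$, and for large $M$ and $N/M$,

$$
n_0(\Pi,\epsilon)=M^{1-\Theta(\epsilon^{1/4})}.
$$

The fourth root has two sources. A polynomial of degree $k$ resolves files that exceed the water level by a fraction of order $k^{-2}$, and the gap is quadratic in that fraction.

### B. Tolerant detection

One might instead require silence whenever the gap is small. This removes the polynomial saving.

**Theorem 5.** Fix $0<\epsilon'<\epsilon<1-e^{-\mu}$. There are $c,C>0$, depending only on $\epsilon'$, $\epsilon$ and $\mu$, with the following property. If $M\ge C$ and $N-|S|\ge CM$, then the number of requests needed to distinguish $G\le\epsilon'$ from $G\ge\epsilon$, with error probability at most $1/4$, lies between $cM/\log M$ and $CM/\log M$. Moreover, $O(M/\log M)$ requests suffice to estimate $G$ to within any fixed additive error.

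*Proof.* See Appendix D.

A small gap permits a little mass on very popular uncached files, and these can mask all collision statistics of bounded order. The slack in Definition 1 does not permit such files. A trigger that estimates the gap and compares it with a threshold is therefore polynomially less efficient than the detector of Theorem 1.

## VI. Cache Update Algorithm and Numerical Results

Fix a horizon $t_{\max}$, a failure probability $\delta$, a gap $\epsilon\in(0,1)$, and an integer $k\ge2$ with $\epsilon>2/(k-1)^4$. The algorithm is as follows.

1. Mark each user independently as a *learner* or as a member of one of $J=\lceil8\ln(t_{\max}^2/\delta)\rceil$ *monitor groups*. Candidate policies $\Pi_0,\Pi_1,\dots$ are computed from the learners' requests by any method. Start with $\Pi_0$.
2. In slot $t$, run the detector of Theorem 1 for the current policy on the reports of each monitor group.
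3. If more than half of the groups raise an alarm, refill the caches according to $\Pi_t$.

**Theorem 6.** Take $C$ and $\kappa$ from Theorem 1 with $\eta=\epsilon-2/(k-1)^4$. Suppose that each group reports $CM^{1-1/k}$ requests per slot on average. With probability at least $1-\delta$, the following holds in all slots $t\le t_{\max}$: the caches are refreshed if the current policy has gap at least $\epsilon$, and are not refreshed if it is $\kappa$-fresh.

*Proof.* The learners and the $J$ groups form independent marked PPPs. Condition on the learners' requests, which fixes all the candidates. For fixed $s<t$, the $J$ tests of $\Pi_s$ in slot $t$ are independent. By Theorem 1, (7) and Hoeffding's inequality, their vote is wrong with probability at most $e^{-J/8}$. The policy in force in slot $t$ is some $\Pi_s$ with $s<t$, so a union bound over the pairs $(s,t)$ completes the proof. ∎

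The union bound uses no property of the dependence across slots, so no mixing coefficient appears.

Evaluating the one-variable supremum in (7) numerically gives the following bounds, valid for all $\mu$, $M$, $N$ and $\Pi$.

| $k$ | Upper bound on $\epsilon_k$ | Requests sufficient for any larger gap |
|---|---|---|
| 2 | 0.102 | $O(M^{1/2})$ |
| 3 | 0.018 | $O(M^{2/3})$ |
| 4 | 0.005 | $O(M^{3/4})$ |

These values can replace $2/(k-1)^4$ in the algorithm. For example, an excess miss probability of two percentage points can be detected from counts of pairs and triples of equal requests.

## VII. Concluding Remarks

The number of requests needed to detect an outdated random caching policy has been shown to follow the staircase $M^{1/2},M^{2/3},M^{3/4},\dots$, with breakpoints that can be computed from the policy. Detection is polynomially cheaper than estimating the gap or learning a replacement. The results concern fixed accuracy and large caches. The constants in our proofs are large and have not been optimized. We have not determined the behavior at the breakpoints themselves, or the sharp bound when $\epsilon$ shrinks with $M$.

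## Appendix A: Proof of Theorem 1

We may assume $\epsilon_k+\eta\le1$, since otherwise an alarm is never required. Put $\tau=\min\{\tau_k,4/\eta\}$, $E=E(\tau)$ and $A=A_k(\tau)$. By Lemma 1,

$$
A\le1,\qquad\max\{E,A\}\le\epsilon_k+\eta/4.
$$

Let $\alpha=\eta/(28+80\mu/\eta)$, so that $\alpha(7+5\mu\tau)\le\eta/4$. Let $\kappa=1/\lceil\alpha^{-3}\rceil$.

For each $b\in\{\kappa,2\kappa,\dots,1\}$, put $\theta=b/H$, $\bar\theta=\theta+\alpha/M$ and $m_i=\theta h_i+\alpha/M$. Define

$$
\chi_b=\sum_{i\in S}\frac{(p_i-\theta h_i)^2}{m_i},\qquad
Y_b=\sum_{i\notin S}p_i\,T_{k-1}\Big(\sqrt{p_i/\bar\theta}\Big)^2,
$$

$$
F_b=bE+AY_b+\chi_b/\alpha+\alpha(1+2\mu\tau).
$$

Each $F_b$ is a sum of univariate polynomials of degree at most $k$ in the $p_i$. We show that $F_b$ always bounds the gap, that it is small for a fresh policy, and that it can be estimated.

**Step 1: $G(\Pi,\mathcal P)\le F_b$ for all $\mathcal P$ and $b$.** Let $(v_i)$ be an optimal allocation for $\mathcal P$, and put $d_i=g(u_i)-g(v_i)$. Adding $\mu\tau\theta\sum_i(u_i-v_i)=0$ to $G=\sum_ip_id_i$ gives

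$$
\begin{aligned}
G={}&\theta\sum_{i\in S}\big[h_id_i+\mu\tau(u_i-v_i)\big]+\sum_{i\notin S}\big[p_i(1-g(v_i))-\mu\tau\bar\theta v_i\big]\\
&+\sum_{i\in S}(p_i-\theta h_i)d_i+\frac{\mu\tau\alpha}M\sum_{i\notin S}v_i .
\end{aligned}
$$

The first term is at most $\theta HE=bE$.

The second is at most $\bar\theta\sum_{i\notin S}D_0(p_i/\bar\theta,\tau)\le AY_b$. Here we use the definition of $A$ for $p_i\ge\bar\theta$, and $D_0=0$ for smaller $p_i$.

For the third, note that $|d_i|\le1$ and $\sum_i|d_i|\le2\mu M$, so $\sum_{i\in S}m_id_i^2\le1+2\mu$. The arithmetic–geometric mean inequality then bounds the third term by $\chi_b/\alpha+\alpha(1+2\mu)/4$.

The fourth is at most $\mu\tau\alpha$. Summing the four bounds proves the claim.

**Step 2: if $\Pi$ is $\kappa$-fresh, then $F_b\le\epsilon_k+\eta/2$ for some $b$.** Let $\mathcal Q$ be as in Definition 1, with water level $\theta'$. Let $b$ be the smallest grid point with $b\ge\theta'H$.

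For $i\in S$ we have $|p_i-q_i|\le(\kappa/\alpha)m_i$. Since $\sum_i|p_i-q_i|\le2$,

$$
\sum_{i\in S}\frac{(p_i-q_i)^2}{m_i}\le\frac{2\kappa}\alpha,\qquad
\sum_{i\in S}\frac{(q_i-\theta h_i)^2}{m_i}\le\frac{(b-\theta'H)^2}b\le\kappa .
$$

Therefore $\chi_b/\alpha\le6\kappa/\alpha^2\le6\alpha$.

For $i\notin S$ we have $p_i\le(1+\kappa)\theta'+\kappa/M\le\bar\theta$. Hence $Y_b\le1-p_S$, where $p_S=\sum_{i\in S}p_i$. Also,

$$
b-p_S\le\kappa+\kappa(1+|S|/M)\le3\kappa H/M,
$$

while $E\le\mu\tau M/H$ by Lemma 1(a). It follows that

$$
bE+AY_b\le p_SE+(1-p_S)A+3\mu\tau\kappa .
$$

Thus $F_b\le\max\{E,A\}+\alpha(7+5\mu\tau)\le\epsilon_k+\eta/2$.

**Step 3: estimation.** Let $X\sim\mathrm{Poiss}(np)$ and let $f$ be a polynomial. Form $\hat f$ by replacing each $p^j$ with $X(X-1)\cdots(X-j+1)/n^j$. Then

$$
\mathbb E\hat f=f(p),\qquad\operatorname{Var}\hat f=\sum_{j\ge1}\frac{p^jf^{(j)}(p)^2}{j!\,n^j}. \tag{9}
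$$

Both identities follow by comparing coefficients in $\mathbb E[(1+s/n)^X(1+s'/n)^X]=e^{(s+s')p}e^{ss'p/n}$.

Let $\hat\chi_b$, $\hat Y_b$ and $\hat F_b$ be the resulting estimators. Take $n=CM^{1-1/k}$ with $y\triangleq1/(C\alpha)\le1$. Since $k\ge2$ and $\bar\theta\ge\alpha/M$,

$$
\sqrt{M/\alpha}\,/\,n\le y,\qquad(n\bar\theta^{1-1/k})^{-1}\le y .
$$

*Cached files.* We have $\sum_{i\in S}p_i^2/m_i\le2\chi_b+2$ and $m_i\ge\alpha/M$. Hence $\sum_{i\in S}(p_i/m_i)^2\le2(1+\chi_b)M/\alpha$, which also bounds $\max_{i\in S}(p_i/m_i)^2$. By (9),

$$
\operatorname{Var}\hat\chi_b=\sum_{i\in S}\left[\frac{4p_i(p_i-\theta h_i)^2}{nm_i^2}+\frac{2p_i^2}{n^2m_i^2}\right]\le10y(1+\chi_b)^2 .
$$

*Uncached files.* Put $r_i=p_i/\bar\theta$ and $\psi(r)=rT_{k-1}(\sqrt r)^2$, so that $Y_b=\bar\theta\sum_{i\notin S}\psi(r_i)$. There is a constant $c_k$ with $|\psi^{(j)}(r)|\le c_k\max\{1,r\}^{k-j}$ for $r\ge0$ and $1\le j\le k$. By (5), $\psi(r)\ge r^k$ for $r\ge1$. With sums taken over $i\notin S$,

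$$
\sum_{r_i\le1}r_i^j\le\frac1{\bar\theta},\qquad
\sum_{r_i>1}r_i^{2k-j}\le\Big(\sum_{r_i>1}r_i^k\Big)^{2-j/k}\le\Big(\frac{Y_b}{\bar\theta}\Big)^{2-j/k}.
$$

Since $\bar\theta\le1$, (9) gives

$$
\operatorname{Var}\hat Y_b\le c_k^2\sum_{j=1}^k\frac{\bar\theta+\bar\theta^{j/k}Y_b^{2-j/k}}{(n\bar\theta)^j}
\le c_k^2(1+Y_b)^2\sum_{j=1}^k(n\bar\theta^{1-1/k})^{-j}\le kc_k^2\,y(1+Y_b)^2 .
$$

The two estimators are independent, so

$$
\operatorname{Var}\hat F_b\le y\,(10/\alpha^2+kc_k^2)(1+F_b)^2 .
$$

**Step 4: the detector.** Choose $C=C(k,\eta,\mu)$ large. By Chebyshev's inequality and a union bound over the $1/\kappa$ grid points, with probability at least $3/4$,

$$
|\hat F_b-F_b|\le\frac\eta{16}(1+F_b)\quad\text{for all }b .
$$

Raise an alarm if and only if $\min_b\hat F_b>\epsilon_k+3\eta/4$. On the event above, a $\kappa$-fresh policy has $\min_b\hat F_b\le\epsilon_k+5\eta/8$, by Step 2. A policy with $G\ge\epsilon_k+\eta$ has $\min_b\hat F_b\ge\epsilon_k+7\eta/8$, by Step 1. ∎

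## Appendix B: Proof of Theorem 2

We first record two forms of the moment-matching method, and a bound on the gap.

**Lemma 2.** Let $L\ge2$, let $I$ be a closed interval of length $\ell>0$, and let $x$ be a point at distance $d>0$ from $I$. There are finitely supported probability measures $\sigma^\circ$ on $I$ and $\sigma^\bullet$ on $I\cup\{x\}$ whose moments agree up to order $L-1$, and

$$
\sigma^\bullet(\{x\})=T_{L-1}\big(\sqrt{1+d/\ell}\big)^{-2}.
$$

*Proof.* After an affine map, $I=[-1,1]$ and $x=1+2d/\ell$. Put $m=L-1$ and $z_j=\cos(j\pi/m)$ for $0\le j\le m$. Lagrange interpolation gives $f(x)=\sum_jl_jf(z_j)$ for all polynomials $f$ of degree at most $m$, where $l_j$ has sign $(-1)^j$. Taking $f=1$ and $f=T_m$ shows that

$$
t\triangleq\sum_{j\text{ even}}l_j=\frac{1+T_m(x)}2=T_m\big(\sqrt{1+d/\ell}\big)^2 .
$$

Now take $\sigma^\circ=t^{-1}\sum_{j\text{ even}}l_j\delta_{z_j}$ and $\sigma^\bullet=t^{-1}\big(\delta_x+\sum_{j\text{ odd}}|l_j|\delta_{z_j}\big)$. ∎

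Let $b\in[0,1)$. Let $\sigma_0,\sigma_1$ be finitely supported probability measures on $[x_-,x_+]\subset(0,\infty)$ whose moments agree up to order $L-1$. Suppose that $N-|S|\ge N_0\triangleq\lceil1/x_-\rceil$. For $j\in\{0,1\}$, *prior $j$* is the law of the following weight vector $w$.

- For $i\in S$, $w_i=bh_i/H$.
- On $N_0$ fixed files outside $S$, the weights are i.i.d. They take the value $x>0$ with probability $(1-b)\sigma_j(\{x\})/(N_0x)$, and are zero otherwise.
- All other weights are zero.

Write $|w|=\sum_iw_i$.

**Lemma 3.**

(a) For any set $I$, the sum of the weights outside $S$ that lie in $I$ has mean $(1-b)\sigma_j(I)$ and variance at most $x_+$. In particular, $\mathbb E|w|=1$.

(b) Let $\mathcal H_0,\mathcal H_1$ be sets of profiles. Suppose that under prior $j$, with probability at least $0.95$, we have $|w|\ge1/2$ and $w/|w|\in\mathcal H_j$. If $n\ge100$ and

$$
4n\,\frac{(8nx_+)^L}{L!}\,e^{8nx_+}\le0.1, \tag{10}
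$$

then no detector distinguishes $\mathcal H_0$ from $\mathcal H_1$ with error probability at most $1/4$.

*Proof.* Part (a) is a direct computation.

For (b), consider independent counts with laws $\mathrm{Poiss}(4nw_i)$. For each of the $N_0$ files and each $l\ge1$,

$$
\mathbb Ew_i^l=\frac{1-b}{N_0}\int x^{l-1}\,d\sigma_j(x)\le\frac{x_+^{l-1}}{N_0},
$$

and these moments agree under the two priors for $l\le L$. Expand the Poisson probabilities in powers of the mean. The absolute coefficients of the $l$th power sum to $2^l/l!$. Summing over the $N_0$ files, the total variation distance between the two laws of the counts is at most

$$
\frac12\sum_{l>L}\frac{(8n)^lx_+^{l-1}}{l!},
$$

which is at most the left side of (10).

Given $w$, these counts describe $\mathrm{Poiss}(4n|w|)$ i.i.d. requests from $w/|w|$. Order the requests at random and keep an independent $\mathrm{Poiss}(n)$ number of them. This simulates (4) unless too few are available. When $|w|\ge1/2$, that has probability at most $3/n$, by Chebyshev's inequality.

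A detector would thus distinguish the priors with error probabilities summing to at most $2(0.25+0.05+0.03)<0.9$. This contradicts the total variation bound. ∎

**Lemma 4.** For $\xi\in(0,1/2]$ there is $\Lambda=\Lambda(\xi,\mu)\ge1$ with the following property. Suppose that $M\ge\Lambda$, that $1/2\le|w|\le2$, that $\sum_{i\in S}w_i\le\xi$, and that every nonzero weight outside $S$ is at least $\Lambda/M$. Then $G(\Pi,w/|w|)\ge1-e^{-\mu}-5\xi$.

*Proof.* The loss of $\Pi$ is at least $1-2\xi$. At most $2M/\Lambda$ files outside $S$ have nonzero weight. Allocating at least $\Lambda/2$ to each of them gives a loss of at most $2\xi+g(\Lambda/2)$. Finally, $g(\Lambda/2)\le\exp\{-\mu(1-e^{-\Lambda/2})\}\le e^{-\mu}+\xi$ for large $\Lambda$. ∎

We now prove the theorem. In both cases below, $L=k$ and $x_+=O(1/M)$. So (10) holds for $n=cM^{1-1/(k+1)}$ with $c$ small, and $n\ge100$ for large $M$. Also, for large $M$, the sums in Lemma 3(a) that we use are all within a fixed $\xi$ of their means with probability at least $0.95$. It remains to construct priors for which $\Pi$ is optimal under prior 0 and has gap at least $\epsilon_k-\eta$ under prior 1.

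**The case $k=1$.** Here $\epsilon_1=1-e^{-\mu}$, as shown in Appendix C. Take $b=\xi=\eta/5$, $\sigma_0=\delta_{\xi/H}$ and $\sigma_1=\delta_{\Lambda/M}$. Then $N_0=O(H)$. Prior 0 satisfies (3) after normalization, and Lemma 4 applies to prior 1.

**The case $k\ge2$.** The hypothesis implies $\epsilon_k>\eta$. Put $\tau=\tau_k$. Let $r>\tau$ attain the supremum in $A_k(\tau)$, and put $a=T_{k-1}(\sqrt r)^{-2}$. Then $\eta\le aD_0(r,\tau)/r\le a\le1/r$, so $r\le1/\eta$.

Let $v^*>0$ attain $D_0(r,\tau)$, and let $v_i$ attain $D_{u_i}(h_i,\tau)$ for $i\in S$. By (6), and since $\tau>1$ and $E(\tau)>0$, we have $v_i\le u_i$ for all $i\in S$, with strict inequality for some $i$.

For $b\in(0,1)$, put $\theta=b/H$ and $s=(1-b)a/(\theta r)$. As $b$ increases, $s$ decreases continuously from $\infty$ to $0$. We can therefore choose $b$ so that

$$
s\,v^*=\sum_{i\in S}(u_i-v_i). \tag{11}
$$

In words, the space released by the cached files is exactly the space taken by $s$ new files of popularity $\theta r$. By (11) the price terms cancel, and

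$$
\theta\sum_{i\in S}h_i[g(u_i)-g(v_i)]+s\theta r[1-g(v^*)]=bE(\tau)+(1-b)A_k(\tau)=\epsilon_k. \tag{12}
$$

The first term on the left is nonpositive, and the second is at most $\theta r\mu sv^*\le\theta\mu M/\eta$. Hence

$$
\frac{\eta^2}{\mu M}\le\theta\le\frac1H\le\frac1M. \tag{13}
$$

This also proves Remark (2).

Put $\xi=\eta/3$ and $\zeta=\xi/k^2$. Apply Lemma 2 with $L=k$, $I=[\zeta\theta,\theta]$ and $x=r\theta$, and take $\sigma_0=\sigma^\circ$ and $\sigma_1=\sigma^\bullet$. By (13), $x_+=r\theta\le1/(\eta M)$ and $N_0=O(M)$. Since $1+d/\ell\le r/(1-\zeta)$, (5) gives

$$
\sigma_1(\{r\theta\})\ge(1-\zeta)^{k^2}a\ge a-\xi .
$$

Under prior 0, all weights outside $S$ are at most $\theta$. So $\Pi$ is optimal for $w/|w|$, by (3).

Under prior 1, with probability at least $0.95$, we have $\big||w|-1\big|\le\xi$, and the files outside $S$ of weight $r\theta$ have total weight at least $s\theta r-2\xi$. For large $M$, we can then select $s'\le s$ of these files with $(s-s')\theta r\le2\xi$.

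Allocate $v^*$ to each selected file and $v_i$ to each $i\in S$. By (11) this uses at most $M$, and distributing the remainder can only lower the loss. By (12), the loss weighted by $w$ falls by at least $\epsilon_k-2\xi$. Therefore

$$
G(\Pi,w/|w|)\ge\frac{\epsilon_k-2\xi}{1+\xi}\ge\epsilon_k-\eta .
$$

Lemma 3(b) completes the proof. ∎

## Appendix C: Proof of Theorem 3

We have $D_0(r,\tau)/r\le1-e^{-\mu}$, and this value is approached with $v=M$ as $r\to\infty$. So $A_1\equiv1-e^{-\mu}$. Since $E(1)=0$, it follows that $\epsilon_1=1-e^{-\mu}$ and that $\epsilon_k\le A_k(1)$ for all $k$.

Use $\mu=-h(x)g'(x)$ and $h\ge1/g$, and substitute $s=g(x)$. For $r\ge1$ this gives

$$
D_0(r,1)=\max_v\int_0^v\big(r-h(x)\big)\big(-g'(x)\big)\,dx\le\int_{1/r}^1\Big(r-\frac1s\Big)ds=r-1-\ln r .
$$

This proves the first inequality in (7). The second follows from

$$
r-1-\ln r\le\frac{(r-1)^2}2\le2r(\sqrt r-1)^2
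$$

and from $T_{k-1}(\sqrt r)\ge(k-1)^2(\sqrt r-1)$.

For (8), put $\tau=\tau_{k+1}$ and $\nu=\tau^{1/k^2}$. Only $r>\tau$ contributes to the suprema, so (5) gives $A_k(\tau)\ge\tau A_{k+1}(\tau)=\nu^{k^2}\epsilon_{k+1}$. Since $D_0(\nu r,\nu\tau)=\nu D_0(r,\tau)$, (5) also gives

$$
A_k(\nu\tau)\ge\nu^{-(k-1)^2}A_k(\tau)\ge\nu\epsilon_{k+1}.
$$

By convexity and $E(1)=0$,

$$
E(\nu\tau)\ge\frac{\nu\tau-1}{\tau-1}E(\tau)\ge\nu\epsilon_{k+1}.
$$

Lemma 1(c) now yields $\epsilon_k\ge\nu\epsilon_{k+1}$, and Lemma 1(a) yields $\tau\ge1+\epsilon_{k+1}/\mu$. ∎

## Appendix D: Proof of Theorem 5

**Lower bound.** Choose $\xi\le1/2$ with $6\xi\le\epsilon'$ and $5\xi\le1-e^{-\mu}-\epsilon$. Take $\Lambda$ from Lemma 4. Apply Lemma 2 with

$$
L=\lceil2\ln M\rceil,\qquad I=\Big[\frac\Lambda M,\ \frac{\Lambda(1+L^2/\xi)}M\Big],\qquad x=\frac\xi{(1+\mu)M}.
$$

This time take $b=0$, $\sigma_0=\sigma^\bullet$ and $\sigma_1=\sigma^\circ$. Then $N_0=O(M)$, and $x_+\to0$ as $M\to\infty$. Since $d/\ell\le\xi/L^2$, (5) gives $\sigma_0(\{x\})\ge\cosh^{-2}\sqrt\xi\ge1-\xi$.

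For large $M$, under either prior, $1/2\le|w|\le2$ with high probability. Under prior 1, Lemma 4 then gives $G\ge\epsilon$. Under prior 0, the weights in $I$ sum to at most $2\xi$ with high probability. In that case no policy has hit probability above $(\mu Mx+2\xi)/|w|\le6\xi$, so $G\le\epsilon'$.

Take $n=L/(80x_+)=\Theta(M/\log M)$. The left side of (10) is then at most $4n(e^{1.1}/10)^L\le4n/M^2$, which tends to zero. Lemma 3(b) gives the bound.

**Upper bound.** We use the following result of Valiant and Valiant [10, Theorem 2]. View a profile as the measure $\sum_ip_i\delta_{p_i}$. Let $R_\vartheta$ be the earthmover distance between such measures, with cost $|\log\max\{x,\vartheta\}-\log\max\{x',\vartheta\}|$ per unit of mass moved from $x$ to $x'$. There is an absolute constant $c_0$ such that the following holds for large $n$ and all $\omega\in[1,\log n]$. From $n$ i.i.d. draws of any discrete distribution, one can compute a probability measure whose distance $R_{\omega/(n\log n)}$ from the true one is at most $c_0/\sqrt\omega$, with probability $1-e^{-n^{\Omega(1)}}$.

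Fix $\xi>0$ and put $f(r)=D_0(r,1)/r$. By Lagrangian duality,

$$
1-\min_{\Pi'}\mathcal T(\Pi',\mathcal P)=\inf_{\theta>0}\Big\{\mu\theta M+\sum_ip_if(p_i/\theta)\Big\}. \tag{14}
$$

The sum is nonincreasing in $\theta$. Restricting the infimum to $\theta\ge\xi/M$ therefore changes it by at most $\mu\xi$.

The function $f$ vanishes on $(0,1]$. It is $1$-Lipschitz in $\ln r$, because $rf'(r)=\partial_rD_0-D_0/r$ almost everywhere and both terms lie in $[0,1]$. So for all $\theta\ge\xi/M$ simultaneously, the sum in (14) is Lipschitz with respect to $R_{\xi/M}$, with an absolute constant.

Take $\omega=\max\{1,(c_0/\xi)^2\}$, and take $n=O(M/\log M)$ large enough that $\omega/(n\log n)\le\xi/M$. Then (14) is estimated to within $O((1+\mu)\xi)$. The remaining term $\mathcal T(\Pi,\mathcal P)$ is the mean of a variable in $[0,1]$, and is estimated to within $\xi$ by its empirical average. A Poisson sample of mean $2n$ contains $n$ draws with high probability. Choosing $\xi$ small completes the proof. ∎
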